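\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\xx}{\bm{x}}
\newcommand{\s}{\bm{\varSigma}}
\newcommand{\sss}{\bm{S}}
\newcommand{\QQ}{\bm{Q}}
\newcommand{\BB}{\bm{B}}
\newcommand{\MM}{\bm{M}}
\newcommand{\ww}{\bm{w}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill\rule{5pt}{10pt}\medskip}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\title{The direction of the bias of the sample contribution rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected sample eigenvalues majorize the population eigenvalues. We ask whether this remains true after division by the trace. Let $r_m$ and $\rho_m$ be the sample and population proportions of variance left unexplained by $m$ principal components. For $m\geq 2$ we prove $E[r_m^{m/2}]\leq \rho_m^{m/2}$ for every sample size, every dimension $p$ and every elliptical population, with no moment condition. The exponent $m/2$ is best possible. Hence the cumulative contribution rate of two or more components is never biased downward. For $m=1$ this conclusion is false, and the best exponent lies between $1/(3p)$ and $1/(3p-8)$ when $p\geq4$. Under normality, majorization holds whenever the first population contribution rate is at most $1/\sqrt2$, and this constant is sharp.
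\end{abstract}
\noindent
MSC(2020) {\it Subject Classification}: Primary 62H25; Secondary 62H12, 60E15

\section{Introduction}
Let $\lambda_1\geq\cdots\geq\lambda_p$ be the eigenvalues of a population covariance (or scatter) matrix $\s$, and let $l_1\geq\cdots\geq l_p$ be those of the sample matrix $\sss$ of sums of squares and products. The population and sample contribution rates are
$$
\tau_i=\lambda_i/\tr\s,\qquad d_i=l_i/\tr\sss,\qquad i=1,\ldots,p.
$$
In principal component analysis, $d_1+\cdots+d_m$ is reported as the proportion of variance explained by $m$ components, and the dimension is often chosen by comparing it with a cut-off. We denote the unexplained proportions by
$$
\rho_m=\sum_{i>m}\tau_i,\qquad r_m=\sum_{i>m}d_i .
$$

The sum of the $m$ largest eigenvalues is a convex function of a symmetric matrix. Therefore the expected eigenvalues of an unbiased sample covariance matrix majorize the $\lambda_i$. See van der Vaart (1961) and Cacoullos and Olkin (1965) for results of this kind. Sheena (2011) took this fact as a reason to expect a bias in $\bm d=(d_1,\ldots,d_p)$ as well. He gave an asymptotic expansion and a simulation, and proposed estimators that shrink the first $d_i$ and inflate the last ones. The inequality suggested by his argument is
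\begin{equation}
\label{question}
E[d_1+\cdots+d_m]\geq\tau_1+\cdots+\tau_m .
\end{equation}
Is it true? One entry of his Table 1 raises a doubt: for $\tau_1=0.800$, the simulated value of $E[d_1]$ is $0.799$.

Convexity does not decide the matter, because division by the trace works in the opposite direction. For a single elliptical observation, $E[\sss/\tr\sss]$ is the spatial sign covariance matrix, whose eigenvalues are closer together than the $\tau_i$ (D\"urre, Tyler and Vogel (2016)). Thus \eqref{question} compares two effects of opposite sign. For a normal sample with distinct $\lambda_i$, both are of order $1/n$.

The closest earlier result that we know is the expansion of Sheena (2011). If $\sss$ has the Wishart distribution $W_p(n,\s)$ with fixed, distinct, positive $\lambda_i$, it gives
\begin{equation}
\label{expansion}
E[d_i]=\tau_i+\frac{\tau_i}{n}\Bigl\{2\sum_{j=1}^p\tau_j^2-2\tau_i+\sum_{j\ne i}\frac{\tau_j}{\tau_i-\tau_j}\Bigr\}+o(n^{-1}).
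\end{equation}
For large $p$, Ledoit and Wolf (2015) correct the sample proportion as an estimate of the out-of-sample explained variance, Yao and Lopes (2021) study bootstrap intervals for the proportions, and Dinh, Le and Ho (2026) obtain the asymptotic displacement of the leading eigenvalues. Exact comparisons are available for functions that increase in every eigenvalue; see Anderson and Das Gupta (1964) and, for the noncentral Wishart matrix, Matsuda (2026). The contribution rates are not such functions. We have found no finite-sample treatment of \eqref{question} for general $\s$, even under normality.

This paper settles \eqref{question} as the case $\gamma=1$ of the inequality
\begin{equation}
\label{power}
E[r_m^{\gamma}]\leq\rho_m^{\gamma}.
\end{equation}
By Jensen's inequality, \eqref{power} for one $\gamma>0$ implies it for every smaller positive $\gamma$. Let $\gamma_{m,p}$ be the largest exponent for which \eqref{power} holds throughout the model of Section \ref{framework}, which contains all elliptical samples of all sizes. In the next section we prove
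\begin{equation}
\label{answer}
\gamma_{m,p}=\frac m2\quad(2\leq m\leq p-1),\qquad
\frac1{3p}\leq\gamma_{1,p}<\frac1{3p-8}\quad(p\geq4).
\end{equation}
So \eqref{question} always holds for $m\geq2$, but not for $m=1$. In the third section we find the exact lower envelope of the bias under normality, and the threshold $1/\sqrt2$ for $\tau_1$.

\section{Main Result}
\subsection{Framework}
\label{framework}
Let $n\geq1$ and $p\geq2$, and let $\s\ne\bm0$ be nonnegative definite. We suppose
\begin{equation}
\label{model}
\sss=\bm Z'\bm Z,\qquad \bm Z=\bm X\s^{1/2},\qquad \bm X\bm O\overset{d}{=}\bm X\quad\text{for every }\bm O\in O(p),
\end{equation}
where $\bm X$ is an $n\times p$ random matrix with $P(\bm X=\bm0)=0$. We assume no density, no moments and no relation between $n$ and $p$. The model includes the following cases.
\begin{enumerate}
\item The {\it normal model}, in which the entries of $\bm X$ are independent $N(0,1)$ variables. By Theorem 1 of Sheena (2011), $\bm d$ has this same distribution when $n\geq p$ and $\bm Z$ has any density $f(\tr\bm Z'\bm Z\s^{-1})|\s|^{-n/2}$.
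\item Independent elliptical observations $\bm\mu+\s^{1/2}\bm e^{(a)}$, with each $\bm e^{(a)}$ spherical. The rows of $\bm X$ are $(\bm e^{(a)}-\bar{\bm e})'$, or $(\bm e^{(a)})'$ if $\bm\mu$ is known. Here the distribution of $\bm d$ does depend on the radial distribution.
\item Correlated observations, $\bm Z\sim N_{n\times p}(\bm0,\bm\varXi\otimes\s)$ with any $\bm\varXi\neq\bm0$.
\end{enumerate}
Some restriction on the population is needed. If $N_p(\bm0,\bm I_p)$ is contaminated by very rare and very large values on one axis, then $\rho_m$ can be made arbitrarily small with almost no change in the distribution of $r_m$.

We make two reductions. First, by invariance and scaling we take $\s=\diag(\tau_1,\ldots,\tau_p)$. Second, multiplying $\bm X$ on the right by an independent uniform orthogonal matrix does not change its distribution. By conditioning, an inequality such as \eqref{power} need only be proved for
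\begin{equation}
\label{reduced}
\bm X=\bm A\bm O,\qquad \bm A\ne\bm0\text{ fixed},\quad \bm O\text{ uniform on }O(p).
\end{equation}
If $\operatorname{rank}\bm A\leq m$, then $r_m=0$. Otherwise any $m+1$ columns of $\bm X$ are almost surely linearly independent.

Let $\xx_1,\ldots,\xx_p\in R^n$ be the columns of $\bm X$. They are exchangeable and almost surely nonzero. Let $\QQ_m$ be the projection onto the orthogonal complement of $\xx_1,\ldots,\xx_m$. The nonzero eigenvalues of $\sss$ are those of $\bm Z\bm Z'=\sum_i\tau_i\xx_i\xx_i'$, and Ky Fan's maximum principle gives $\tr(\bm I_n-\QQ_m)\bm Z\bm Z'\leq l_1+\cdots+l_m$. Hence
\begin{equation}
\label{basic}
r_m\leq\frac1V\sum_{j>m}\tau_j\norm{\QQ_m\xx_j}^2,\qquad V=\tr\sss=\sum_{i=1}^p\tau_i\norm{\xx_i}^2 .
\end{equation}
This is the usual bound of a low-rank approximation error by a trial subspace. The difficulty lies in the denominator, which can be small and is not independent of the numerator.

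\subsection{Two or More Components}
We use the angular central Gaussian distribution (see e.g.\ Tyler (1987)). If $\ww$ is uniform on the unit sphere of $R^k$ and $\BB$ is positive definite, then the density of $\BB^{1/2}\ww/\norm{\BB^{1/2}\ww}$ with respect to the uniform probability is
\begin{equation}
\label{acg}
\bm v\mapsto|\BB|^{-1/2}(\bm v'\BB^{-1}\bm v)^{-k/2}.
\end{equation}
In particular $E[(\ww'\BB\ww)^{-k/2}]=|\BB|^{-1/2}$.

Part (i) of the next lemma is an instance of the Weyl group symmetry of Harish-Chandra's spherical functions (Helgason (1984), Chapter IV). We prove it directly. Part (ii) is the form of this symmetry that allows a trace in the denominator.

\begin{Lem}
\label{exchange}
Suppose \eqref{reduced} with $\operatorname{rank}\bm A>m$, and fix $j>m$. Let $\tilde\xx_i$ be the projection of $\xx_i$ onto the orthogonal complement of $\xx_j$. Let $W$ consist of the vectors $\xx_i$ $(i>m,\ i\ne j)$ and the number $\sum_{i\leq m}\norm{\xx_i}^2+\norm{\xx_j}^2$.\\
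(i) For $i\leq m$, $E\bigl[\norm{\QQ_m\xx_j}^m/\norm{\xx_i}^m\bigr]=1$.\\
(ii) For every nonnegative measurable function $f$,
$$
E\Bigl[\norm{\QQ_m\xx_j}^m f\Bigl(\sum_{i\leq m}\norm{\xx_i}^2,W\Bigr)\Bigr]
\leq E\Bigl[\Bigl(\prod_{i\leq m}\norm{\tilde\xx_i}\Bigr) f\Bigl(\sum_{i\leq m}\norm{\tilde\xx_i}^2,W\Bigr)\Bigr].
$$
\end{Lem}
{\it Proof} \ Let $\bm Y=(\xx_1,\ldots,\xx_m,\xx_j)$ and $\BB=\bm Y'\bm Y$. Replace $\bm Y$ by $\bm Y\bm H$, where $\bm H$ is independent of $\bm X$ and uniform on $O(m+1)$, with last column $\ww$. This changes neither the distribution of $\bm X$ nor the values of $W$ and $|\BB|$. For the new columns,
\begin{equation}
\label{newcolumns}
\norm{\QQ_m\xx_j}^2=\frac1{\ww'\BB^{-1}\ww},\qquad \sum_{i\leq m}\norm{\xx_i}^2=\tr\BB-\ww'\BB\ww .
\end{equation}
Moreover, if $\Delta$ is the Gram determinant of the new $\tilde\xx_1,\ldots,\tilde\xx_m$, then
\begin{equation}
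\label{newtilde}
\Delta=\frac{|\BB|}{\ww'\BB\ww},\qquad \sum_{i\leq m}\norm{\tilde\xx_i}^2=\tr\BB-\frac{\ww'\BB^2\ww}{\ww'\BB\ww}.
\end{equation}
Let $E_w$ denote the expectation over $\ww$ alone. By \eqref{acg} with $k=m+1$,
\begin{align*}
&E_w\Bigl[(\ww'\BB^{-1}\ww)^{-m/2}f(\tr\BB-\ww'\BB\ww,\,W)\Bigr]\\
&\qquad=E_w\Bigl[\Bigl(\frac{|\BB|}{\ww'\BB\ww}\Bigr)^{1/2}f\Bigl(\tr\BB-\frac{\ww'\BB^2\ww}{\ww'\BB\ww},\,W\Bigr)\Bigr].
\end{align*}
Now (ii) follows from \eqref{newcolumns}, \eqref{newtilde} and Hadamard's inequality $\Delta\leq\prod_{i\leq m}\norm{\tilde\xx_i}^2$.

For (i), let $\BB_m$ be the Gram matrix of $\xx_1,\ldots,\xx_m$. Multiplying these $m$ columns by a uniform element of $O(m)$ leaves $\QQ_m\xx_j$ fixed. The average of $\norm{\xx_i}^{-m}$ over this rotation is $|\BB_m|^{-1/2}=|\BB|^{-1/2}\norm{\QQ_m\xx_j}$. The expectation in (i) is therefore
$$
E\bigl[|\BB|^{-1/2}\norm{\QQ_m\xx_j}^{m+1}\bigr]=E\bigl[|\BB|^{-1/2}(\ww'\BB^{-1}\ww)^{-(m+1)/2}\bigr]=1,
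$$
by \eqref{newcolumns} and \eqref{acg}. \eop

\begin{Thm}
\label{main}
Let $2\leq m\leq p-1$.\\
(i) Under the model \eqref{model},
$$
E[r_m^{m/2}]\leq\rho_m^{m/2}.
$$
(ii) If $\gamma>m/2$, then $E[r_m^\gamma]/\rho_m^\gamma$ is unbounded over the model. This is so even for positive definite $\s$ and $m+1$ independent observations from a scale mixture of two centered normal distributions.
\end{Thm}
{\it Proof} \ (i) We may suppose \eqref{reduced} with $\operatorname{rank}\bm A>m$, and $\rho_m>0$. Put $V_k=k^{-1}\sum_{i\leq k}\norm{\xx_i}^2$ and $\pi_k=k(\tau_k-\tau_{k+1})$, where $\tau_{p+1}=0$. Then $\pi_k\geq0$, $\sum_k\pi_k=1$ and $V=\sum_k\pi_kV_k$. Since $z^{m/2}$ and $z^{-m/2}$ are both convex, \eqref{basic} gives
$$
\Bigl(\frac{r_m}{\rho_m}\Bigr)^{m/2}\leq\sum_{j>m}\sum_{k=1}^p\frac{\tau_j}{\rho_m}\,\pi_k\,\frac{\norm{\QQ_m\xx_j}^m}{V_k^{m/2}} .
$$
It is enough to show that
$$
I_{jk}=E\bigl[\norm{\QQ_m\xx_j}^mV_k^{-m/2}\bigr]\leq1,\qquad j>m,\quad 1\leq k\leq p.
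$$

We use the following fact. If $k\geq m$ and $a_1,\ldots,a_k$ are exchangeable positive random variables, then
\begin{equation}
\label{maclaurin}
E\Bigl[a_1\cdots a_m\Bigl(k^{-1}\sum_{i\leq k}a_i^2\Bigr)^{-m/2}\Bigr]\leq1 .
\end{equation}
Indeed, the product may be replaced by its average over all subsets of size $m$. By Maclaurin's inequality this average is at most $(k^{-1}\sum a_i)^m\leq(k^{-1}\sum a_i^2)^{m/2}$.

If $k\leq m$, convexity gives $V_k^{-m/2}\leq k^{-1}\sum_{i\leq k}\norm{\xx_i}^{-m}$. Hence $I_{jk}\leq1$ by Lemma \ref{exchange} (i).

If $k\geq j$, then $V_k$ is a function of $W$. Lemma \ref{exchange} (ii), the inequality $\norm{\tilde\xx_i}\leq\norm{\xx_i}$ and \eqref{maclaurin} give
$$
I_{jk}\leq E\bigl[\norm{\xx_1}\cdots\norm{\xx_m}\,V_k^{-m/2}\bigr]\leq1 .
$$

If $m<k<j$, then $c=\sum_{m<i\leq k}\norm{\xx_i}^2$ is a function of $W$, and $c\geq\sum_{m<i\leq k}\norm{\tilde\xx_i}^2$. Lemma \ref{exchange} (ii) with $f(z,W)=\{(z+c)/k\}^{-m/2}$ gives
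$$
I_{jk}\leq E\Bigl[\norm{\tilde\xx_1}\cdots\norm{\tilde\xx_m}\Bigl(k^{-1}\sum_{i\leq k}\norm{\tilde\xx_i}^2\Bigr)^{-m/2}\Bigr].
$$
Because $j>k$, the vectors $\tilde\xx_1,\ldots,\tilde\xx_k$ are exchangeable. Hence \eqref{maclaurin} applies again, and (i) is proved.

(ii) Let $n=m+1$ and $\bm X=\diag(\zeta_1,\ldots,\zeta_n)^{1/2}\bm G$. Here $\bm G$ has independent $N(0,1)$ entries, and the $\zeta_a$ are independent of $\bm G$ and of each other, taking the values $1$ and $\eps\in(0,1)$ with probability $1/2$ each. Take
$$
\s=\diag(1,\delta,\ldots,\delta,\delta^2,\delta^3,\ldots,\delta^3),\qquad 0<\delta<1,
$$
with $\delta^2$ in position $m+1$. Let $\BB$ be the Gram matrix of $\xx_1,\ldots,\xx_{m+1}$. By interlacing, $l_{m+1}$ is at least the smallest eigenvalue of the leading block of $\sss$ of order $m+1$. Hence
$$
l_{m+1}\geq\Bigl(\sum_{i\leq m+1}(\BB^{-1})_{ii}/\lambda_i\Bigr)^{-1}.
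$$
As $\delta\to0$, we have $\rho_m/\delta^2\to1$ and $\tr\sss\to\norm{\xx_1}^2$. Therefore
$$
\liminf_{\delta\to0}\frac{r_m}{\rho_m}\geq U,\qquad U=\frac{\norm{\QQ_m\xx_{m+1}}^2}{\norm{\xx_1}^2}=\frac{|\BB|}{|\BB_m|\,\norm{\xx_1}^2}.
$$
Let $U_\eps$ be the value of $U$ when $(\zeta_1,\ldots,\zeta_n)=(1,\ldots,1,\eps)$. By Fatou's lemma,
$$
\liminf_{\delta\to0}E[r_m^\gamma]/\rho_m^\gamma\geq2^{-(m+1)}E[U_\eps^\gamma].
$$
Lemma \ref{exchange} (i) gives $E[U_\eps^{m/2}]=1$ for every $\eps$. On the other hand $U_\eps\to0$ almost surely as $\eps\to0$, because $|\BB|$ is proportional to $\eps$ while $|\BB_m|$ and $\norm{\xx_1}$ have positive limits. Thus the variables $U_\eps^{m/2}$ are not uniformly integrable, and $\sup_\eps E[U_\eps^\gamma]=\infty$ for every $\gamma>m/2$. \eop

Besides the sign of the bias, the theorem gives a confidence bound and shows how the bias depends on the sample size.

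\begin{Cor}
\label{cor}
Let $2\leq m\leq p-1$.\\
(i) The inequality \eqref{question} holds under the model \eqref{model}.\\
(ii) Under the same model, $P(\rho_m\geq\alpha^{2/m}r_m)\geq1-\alpha$ for $0<\alpha<1$.\\
(iii) In the normal model, the bias of $d_1+\cdots+d_m$ is nonincreasing in $n$.
\end{Cor}
{\it Proof} \ Parts (i) and (ii) follow from the inequalities of Jensen and Markov. For (iii), we compare the sample sizes $n$ and $n+1$. We may suppose $m\leq n$, since otherwise $r_m=0$ for both. Let $\bm Z_+$ be a normal data matrix with $n+1$ rows, and let $\bm X_0$ consist of the first $n$ rows of an independent uniform element of $O(n+1)$. Then $\bm X_0\bm Z_+$ is a normal data matrix with $n$ rows. Its nonzero sample eigenvalues are those of $\bm X_0(\bm Z_+\bm Z_+')\bm X_0'$. Given $\bm Z_+$, apply (i) in dimension $n+1$, with $\bm X_0$ as $\bm X$ and $\bm Z_+\bm Z_+'$ as $\s$. Then take the expectation over $\bm Z_+$. \eop

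By Theorem \ref{main} (ii), the tail bound $P(r_m>z\rho_m)\leq z^{-m/2}$ behind (ii) cannot be replaced by $Cz^{-\gamma}$ with $\gamma>m/2$, whatever the constant $C$.

\subsection{One Component}
The convexity of $z^{m/2}$ is lost when $m=1$, and the answer changes. We need two auxiliary facts, whose proofs are in the Appendix. Let $0<\eps<1/2$.

The first compares a quadratic form with a chi-square variable whose degrees of freedom need not be an integer. Let $\bm g\sim N_p(\bm0,\bm I_p)$, and let $\MM$ be nonnegative definite with $\tr\MM=1$. Then
\begin{equation}
\label{comparison}
E[(\bm g'\MM\bm g)^{-\eps}]\leq E[(\chi^2_\nu/\nu)^{-\eps}],\qquad\text{where}\quad\frac1\nu=E\Bigl[\frac{\bm g'\MM^2\bm g}{\bm g'\MM\bm g}\Bigr].
\end{equation}
The second concerns the function
$$
h_\eps(\nu)=(\nu-1)^\eps E[(\chi^2_\nu)^{-\eps}]=\Bigl(\frac{\nu-1}2\Bigr)^{\eps}\,\frac{\Gamma(\nu/2-\eps)}{\Gamma(\nu/2)},\qquad\nu>1 .
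$$
Its derivative satisfies
\begin{equation}
\label{hsign}
h_\eps'(\nu)\geq0\ \text{ if }\ 3\nu-1\leq1/\eps,\qquad h_\eps'(\nu)<0\ \text{ if }\ 3\nu-5\geq1/\eps .
\end{equation}

\begin{Thm}
\label{one}
Consider the model \eqref{model}.\\
(i) $E[r_1^{1/(3p)}]\leq\rho_1^{1/(3p)}$. In particular $E[\log r_1]\leq\log\rho_1$.\\
(ii) If $p\geq4$ and $\gamma=1/(3p-8)$, then $E[r_1^\gamma]>\rho_1^\gamma$ for some $\bm X$ and some positive definite $\s$.\\
(iii) If $\tau_1\leq1/2$, then $E[d_1]\geq\tau_1$, and hence $E[\bm d]$ majorizes $\bm\tau=(\tau_1,\ldots,\tau_p)$.
\end{Thm}
{\it Proof} \ (i) We may suppose \eqref{reduced}, with $\MM=\bm A'\bm A$ of trace one and rank at least two. Let $\bm u$ be the first column of $\bm O$, and let $\nu$ be as in \eqref{comparison}. The ratio $\bm u'\MM^2\bm u/\bm u'\MM\bm u$ lies between $\bm u'\MM\bm u$ and the largest eigenvalue of $\MM$. Hence $1<\nu\leq p$. We have
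$$
\sum_{j\geq2}\norm{\QQ_1\xx_j}^2=\tr\QQ_1\bm A\bm A'=1-\frac{\bm u'\MM^2\bm u}{\bm u'\MM\bm u}.
$$
By exchangeability, the numerator $N=\sum_{j\geq2}\tau_j\norm{\QQ_1\xx_j}^2$ in \eqref{basic} has the mean
$$
E[N]=\rho_1\,\frac{\nu-1}{\nu(p-1)} .
$$
Put $\eps=1/(3p-1)$ and $\gamma=\eps/(1+\eps)=1/(3p)$. By convexity, the independence of $\norm{\bm g}$ and $\bm g/\norm{\bm g}$, and \eqref{comparison},
$$
E[V^{-\eps}]\leq E[(\bm u'\MM\bm u)^{-\eps}]=\frac{E[(\bm g'\MM\bm g)^{-\eps}]}{E[(\chi_p^2)^{-\eps}]}\leq\nu^\eps\,\frac{E[(\chi^2_\nu)^{-\eps}]}{E[(\chi_p^2)^{-\eps}]}.
$$
Since $\gamma=\eps(1-\gamma)$, H\"older's inequality gives
$$
E[r_1^\gamma]\leq E[N]^\gamma\,E[V^{-\eps}]^{1-\gamma}\leq\rho_1^\gamma\,\bigl\{h_\eps(\nu)/h_\eps(p)\bigr\}^{1-\gamma}.
$$
By \eqref{hsign}, $h_\eps$ is nondecreasing on $(1,p]$, so the last factor is at most one. The logarithmic inequality follows from Jensen's inequality.

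(ii) We first derive a lower bound valid for any $\bm X$. We have $\sum_{i<j}d_id_j\leq d_1r_1+r_1^2=r_1$. The left side is the sum of the principal minors of order two of $\sss/V$. Keeping only those that contain the first row, we get
$$
r_1\geq\frac{\tau_1\norm{\xx_1}^2}{V^2}\sum_{j\geq2}\tau_j\norm{\QQ_1\xx_j}^2 .
$$
With $\tau_2=\cdots=\tau_p=\rho_1/(p-1)$, this gives
\begin{equation}
\label{limit}
\liminf_{\rho_1\to0}\frac{r_1}{\rho_1}\geq\frac{\sum_{j\geq2}\norm{\QQ_1\xx_j}^2}{(p-1)\norm{\xx_1}^2}.
\end{equation}
Now take \eqref{reduced} with $\bm A=(\bm I_{p-1},\bm0)$. The numerator in \eqref{limit} equals $p-2$, and $E[\norm{\xx_1}^{-2\gamma}]=E[(\chi^2_{p-1})^{-\gamma}]/E[(\chi^2_p)^{-\gamma}]$. By Fatou's lemma,
$$
\liminf_{\rho_1\to0}E[r_1^\gamma]/\rho_1^\gamma\geq h_\gamma(p-1)/h_\gamma(p).
$$
Here $\gamma\leq1/4$ and $1/\gamma=3(p-1)-5$. By \eqref{hsign} the right side exceeds one.

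(iii) We may suppose \eqref{reduced} and, by bounded convergence, $\tau_p>0$. Then $V$ is bounded away from zero. Put $\bm R=(R_{ij})=\sss/V$. For $j\geq2$, replace $(\xx_1,\xx_j)$ by
$$
(\xx_1\cos\theta+\xx_j\sin\theta,\ -\xx_1\sin\theta+\xx_j\cos\theta).
$$
The expectation of $\xx_1'\xx_j/V$ does not depend on $\theta$. Differentiation at $\theta=0$ gives
$$
E\Bigl[\frac{\norm{\xx_j}^2-\norm{\xx_1}^2}V\Bigr]=2(\tau_1-\tau_j)E\Bigl[\frac{(\xx_1'\xx_j)^2}{V^2}\Bigr].
$$
Multiply by $\tau_1\tau_j$ and sum over $j\geq2$. Since $\tr\bm R=1$, the result is
$$
\tau_1-E[R_{11}]=2\sum_{j\geq2}(\tau_1-\tau_j)E[R_{1j}^2].
$$
On the other hand, $d_1\geq(\bm R^2)_{11}/R_{11}\geq R_{11}+\sum_{j\geq2}R_{1j}^2$, because $R_{11}\leq1$. Thus
$$
E[d_1]-\tau_1\geq\sum_{j\geq2}\{1-2(\tau_1-\tau_j)\}E[R_{1j}^2]\geq0 .
$$
The other partial sums are covered by Corollary \ref{cor} (i). \eop

Theorems \ref{main} and \ref{one} together prove \eqref{answer}.

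\section{The Normal Model}
\subsection{Lower Envelope of the Bias}
Under normality the bias can be bounded explicitly, and the constant $1/2$ in Theorem \ref{one} (iii) can be replaced by the best one. As noted in Section \ref{framework}, the bounds also apply to the elliptically contoured model of Sheena (2011).

\begin{Thm}
\label{normal}
Consider the normal model.\\
(i) Let $1\leq m<\min(n,p)$ and $t=\tau_1+\cdots+\tau_m<1$. Then
\begin{equation}
\label{envelope}
E[r_m]\leq E\Bigl[\frac{(n-m)(1-t)}{t\chi_n^2+n(1-t)}\Bigr]\leq\frac{n-m}{n-2t^2}\,(1-t).
\end{equation}
For given $n$, $m$ and $t$, the middle term is the supremum of $E[r_m]$ over all $p$ and $\s$.\\
(ii) If $\tau_1\leq1/\sqrt2$, then $E[\bm d]$ majorizes $\bm\tau$ for all $n$ and $p$. For each $t\in(1/\sqrt2,1)$, there are $n\geq p$ and a positive definite $\s$ with $\tau_1=t$ and $E[d_1]<\tau_1$.\\
(iii) For all $n\geq2$ and $p\geq2$, there is a positive definite $\s$ with $E[d_1]<\tau_1$.
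\end{Thm}
{\it Proof} \ (i) Write $V=V'+V''$, where $V'=\sum_{i\leq m}\tau_i\norm{\xx_i}^2$. The columns are independent, and their directions are uniform and independent of their lengths. Averaging \eqref{basic} over the directions of $\xx_{m+1},\ldots,\xx_p$, we have
$$
E[r_m]\leq\frac{n-m}n\,E\Bigl[\frac{V''}{V'+V''}\Bigr]\leq E\Bigl[\frac{(n-m)(1-t)}{V'+n(1-t)}\Bigr].
$$
The second step uses concavity in $V''$, which is independent of $V'$ and has mean $n(1-t)$. The last integrand is convex in $V'$, and $V'$ is a convex combination of the variables $t\norm{\xx_i}^2\sim t\chi_n^2$. This proves the first inequality of \eqref{envelope}.

For the second, put $Y=\chi^2_n/n$ and $T=tY+1-t$. Integration by parts gives $E[(Y-1)f(Y)]=(2/n)E[Yf'(Y)]$ for bounded smooth $f$ with bounded derivative. Hence
$$
E[1/T]-1=-t\,E[(Y-1)/T]=\frac{2t^2}n\,E[Y/T^2],
$$
and
$$
E[1/T]-E[Y/T^2]=-(1-t)E[(Y-1)/T^2]=\frac{4t(1-t)}n\,E[Y/T^3]\geq0 .
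$$
Together they give $E[1/T]\leq n/(n-2t^2)$, as required.

For the supremum, fix a small $\delta>0$ and take
$$
\tau_1=t-(m-1)\delta,\qquad\tau_2=\cdots=\tau_m=\delta,\qquad\tau_j=\frac{1-t}{p-m}\quad(j>m).
$$
These are in decreasing order for large $p$. As $p\to\infty$, the law of large numbers gives $\bm Z\bm Z'\to\sum_{i\leq m}\tau_i\xx_i\xx_i'+(1-t)\bm I_n$ almost surely. The last $n-m$ eigenvalues of the limit equal $1-t$. Hence $r_m\to(n-m)(1-t)/\{V'+n(1-t)\}$. Let $\delta\to0$ afterwards, and use bounded convergence in both limits.

(ii) Take $m=1$ in \eqref{envelope}. If $2\tau_1^2\leq1$, then $E[r_1]\leq\rho_1$; for $n=1$ this is trivial. Corollary \ref{cor} (i) covers $m\geq2$. Conversely, let $\tau_1=t>1/\sqrt2$, and choose distinct positive $\tau_2>\cdots>\tau_p$ with sum $1-t$. As $p\to\infty$ and $\tau_2\to0$, the coefficient of $1/n$ in \eqref{expansion} for $i=1$ tends to
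$$
2t^3-2t^2+1-t=(1-t)(1-2t^2)<0 .
$$
Fix $p$ and $\bm\tau$ for which the coefficient is negative, and take $n$ large.

(iii) The right side of \eqref{limit} has mean $(n-1)/(n-2)$ if $n\geq3$, and infinite mean if $n=2$. By Fatou's lemma, $E[r_1]>\rho_1$ when $\tau_2=\cdots=\tau_p$ are small enough. \eop

\subsection{Comparison with the Published Simulation}
In terms of the bias, \eqref{envelope} reads
\begin{equation}
\label{biasbound}
E[d_1+\cdots+d_m]-t\geq\frac{(1-t)(m-2t^2)}{n-2t^2}.
\end{equation}
Table \ref{tab} compares the resulting bound for $E[d_1]$ with the simulated values in Table 1 of Sheena (2011), where $n=30$, $p=10$ and $\tau_2=\cdots=\tau_{10}$. The bound is close when the first component is well separated from the rest. The entry $0.799$ occurs beyond the threshold $1/\sqrt2$, and it agrees with \eqref{expansion}, whose first two terms give $0.7986$.

\begin{table}[ht]
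\caption{Lower Bound and Simulated Value of $E[d_1]$}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\tau_1$ & 0.200 & 0.400 & 0.600 & 0.800 & 0.990\\ \hline
Bound from \eqref{biasbound} & 0.225 & 0.414 & 0.604 & 0.798 & 0.990\\ \hline
Simulation in Sheena (2011) & 0.250 & 0.419 & 0.605 & 0.799 & 0.990\\ \hline
\end{tabular}
\end{center}
\end{table}

Theorem \ref{normal} (iii) also shows that no estimator $\beta_1d_1$ with a constant $\beta_1<1$ reduces the absolute bias of $d_1$ for all $\s$. This does not conflict with Sheena's dominance theorem, which concerns the entropy risk of a matrix estimator.

\section{Conclusion}
The question \eqref{question} has the following answer.
\begin{enumerate}
\item For two or more components, the sample cumulative contribution rate is never biased downward under \eqref{model}. More strongly, $E[r_m^\gamma]\leq\rho_m^\gamma$ holds throughout the model exactly when the positive exponent $\gamma$ is at most $m/2$.
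\item For one component, a downward bias occurs for all $n,p\geq2$, even under normality. The moment inequality survives with a best exponent asymptotic to $1/(3p)$. We have not determined this exponent exactly.
\item $E[\bm d]$ majorizes $\bm\tau$ if $\tau_1\leq1/2$. Under normality $\tau_1\leq1/\sqrt2$ is enough, and no larger constant works for all $n$ and $p$. We do not know the best constant for the whole model \eqref{model}.
\end{enumerate}

\section{Appendix}
\subsection{Proof of \eqref{comparison}}
Let $\xi_a$ be the positive eigenvalues of $\MM$. They are at most one, so $\nu\geq1$ and the right side of \eqref{comparison} is finite. We have $E[e^{-s\bm g'\MM\bm g}]=e^{-\phi(s)}$ with $\phi(s)=\frac12\sum_a\log(1+2s\xi_a)$. Let $\sigma:[0,\infty)\to[0,\infty)$ be the inverse function of $\phi$. Then
\begin{equation}
\label{negmoment}
\Gamma(1+\eps)\,E[(\bm g'\MM\bm g)^{-\eps}]=\int_0^\infty\eps s^{\eps-1}e^{-\phi(s)}ds=\int_0^\infty\sigma(x)^\eps e^{-x}dx .
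\end{equation}
The same formula holds for $\chi^2_\nu/\nu$, with $\sigma$ replaced by $\sigma_0(x)=(\nu/2)(e^{2x/\nu}-1)$.

The function $1/\phi'(s)=\{\sum_a(\xi_a^{-1}+2s)^{-1}\}^{-1}$ is concave, being a multiple of a harmonic mean of positive affine functions. It equals one at $s=0$. Hence
$$
\kappa(s)=\frac{1/\phi'(s)-1}s=\frac2{\phi'(s)}\sum_a\frac{\xi_a^2}{1+2s\xi_a}
$$
is nonincreasing, and $0<\kappa\leq2$. Thus $K(x)=\int_0^x\kappa(\sigma(y))\,dy$ is increasing and concave, with $K(0)=0$. Using $1/z=\int_0^\infty e^{-sz}ds$ in the definition of $\nu$, we get
\begin{equation}
\label{Kmean}
\frac2\nu=\int_0^\infty\sum_a\frac{2\xi_a^2}{1+2s\xi_a}\,e^{-\phi(s)}ds=\int_0^\infty K'(x)e^{-x}dx=\int_0^\infty K(x)e^{-x}dx .
\end{equation}
Furthermore $\sigma'=1/\phi'(\sigma)=1+K'\sigma$. Solving this equation, and using $K(y)\geq(y/x)K(x)$ for $y\leq x$, we have
\begin{equation}
\label{sigmabound}
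\sigma(x)=\int_0^xe^{K(x)-K(y)}dy\leq xJ(K(x)),\qquad J(k)=\int_0^1e^{kv}dv .
\end{equation}
Note that $\sigma_0(x)=xJ(2x/\nu)$.

The rest is a single-crossing argument of the type used by Karlin and Novikoff (1963). Put $F(x,k)=x^\eps J(k)^\eps$. Since $J$ is increasing and log-convex, the partial derivative $F_k$ is nondecreasing in both variables. The continuous function $K(x)/x$ is nonincreasing, and by \eqref{Kmean} it equals $2/\nu$ at some $x_0>0$. With $k_0=K(x_0)$,
$$
2x/\nu\leq K(x)\leq k_0\quad(x\leq x_0),\qquad k_0\leq K(x)\leq2x/\nu\quad(x\geq x_0).
$$
In both ranges the mean value theorem gives
$$
F(x,K(x))-F(x,2x/\nu)\leq F_k(x_0,k_0)\,\{K(x)-2x/\nu\}.
$$
By \eqref{Kmean}, the right side integrates to zero against $e^{-x}dx$. Together with \eqref{sigmabound}, this gives $\int_0^\infty\sigma^\eps e^{-x}dx\leq\int_0^\infty\sigma_0^\eps e^{-x}dx$. Now \eqref{comparison} follows from \eqref{negmoment}. \eop

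\subsection{Proof of \eqref{hsign}}
All sums below run over $z=\nu,\nu+2,\nu+4,\ldots$. The series of the digamma function and the identity $1/(\nu-1)=\sum_z2/(z^2-1)$ give
$$
\frac{h_\eps'(\nu)}{h_\eps(\nu)}=2\eps\sum_z\Bigl\{\frac1{z^2-1}-\frac1{z(z-2\eps)}\Bigr\}=2\eps\sum_z(1-2\eps z)\,\omega(z),
$$
where $\omega(z)=\{(z^2-1)z(z-2\eps)\}^{-1}>0$. Thus $h_\eps'(\nu)$ has the sign of $1/\eps-2\bar z$, where $\bar z$ is the mean of $z$ under the weights $\omega$. It is enough to prove
$$
3\nu-5<2\bar z\leq3\nu-1 .
$$

For $b=\nu+a>0$, put $\omega_a(z)=\{(z+a)(z+a+2)(z+a+4)(z+a+6)\}^{-1}$. Telescoping gives
$$
\sum_z\omega_a(z)=\frac1{6b(b+2)(b+4)},\qquad\sum_z(z+a+6)\,\omega_a(z)=\frac1{4b(b+2)} .
$$
Hence the mean of $z$ under the weights $\omega_a$ is $(3\nu+a)/2$. The ratio
$$
\frac{\omega(z)}{\omega_{-1}(z)}=\frac{(z+3)(z+5)}{z(z-2\eps)}
$$
is decreasing, so $2\bar z\leq3\nu-1$. If $\nu>5$, the ratio
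$$
\frac{\omega(z)}{\omega_{-5}(z)}=\frac{(z-5)(z-3)}{z(z-2\eps)}
$$
is strictly increasing, so $2\bar z>3\nu-5$. If $\nu\leq5$, then $2\bar z>2\nu\geq3\nu-5$. \eop

\end{document}
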